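# Overfitting Thresholds for Weakly Convex Least Squares on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weakly convex regression relaxes convex regression by penalizing the modulus of convexity, and without the penalty it interpolates the data. We ask how large the penalty weight $\lambda$ has to be. We answer this for $n$ observations on a regular grid in $[0,1]^d$, with standard Gaussian noise and in-sample squared error. For every continuous non-convex regression function, we give necessary and sufficient conditions for consistency. For the linear penalty and a $C^2$ regression function, we also obtain rates. When $d\ge5$, the error drops from a positive constant to $O(n^{-2/d})$ as $\lambda n^{2/d}$ crosses a critical value. When $d=4$ and $\lambda=\theta\sqrt{\log n/n}$, the error is $n^{-3\pi^2\theta^2/8+o(1)}$ for $\theta<2/(\pi\sqrt3)$ and $O(\sqrt{\log n/n})$ for $\theta>2/(\pi\sqrt3)$. The main step is to compute the leading constant in the Gaussian width of periodic weakly convex functions in dimension four.

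## 1 Introduction

A penalized estimator fits noise when its penalty is too small. For the Lasso, the critical size of the penalty is well understood [Bellec, 2018]. Under a shape restriction such as convexity the question does not arise, since least squares needs no tuning. It returns as soon as the restriction is relaxed.

Sun & Yu [2019] proposed such a relaxation. A function $f$ is weakly convex if $f+\sigma|\cdot|^2$ is convex for some $\sigma\ge0$. We call the least such $\sigma$ its modulus (their sign convention is the opposite). Their estimator minimizes the mean squared residual plus either $\lambda\sigma$ or $\lambda\sigma^2$. They showed that $\lambda=0$ interpolates any finite dataset. They also derived the rate $n^{-2/d}\log n$ for $d>4$ from the entropy of a class with bounded modulus, values and slopes. That argument does not say which $\lambda$ keep the modulus under control.

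*We determine exactly when penalizing the modulus prevents overfitting, for grid design, Gaussian noise and in-sample error.* We impose no bound on the values or slopes of the fit. The answer for the linear penalty changes at $d=4$, where the constant in $\lambda$ sets the exponent of the rate.

The closest earlier work concerns convex least squares without a penalty. Kur et al. [2020] found its worst-case rates up to logarithms. Under random design, with bounded slopes or values, Wang [2026] obtained the exact orders $\sqrt{\log n/n}$ for $d=4$ and $n^{-2/d}$ for $d\ge5$. Estimates up to constants cannot determine our exponent in dimension four. We need the leading constant of a Gaussian width, which to our knowledge has not been computed. For $d\ge5$, Cheng & Zhang [2026] identified the leading terms of related Gaussian maxima through the Hessian determinant. They average translated fits and represent noise as the double divergence of a positive semidefinite field, and both devices appear below.

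In dimension four, our construction follows the coarse-to-fine idea of Ajtai et al. [1984] for planar matching. Ambrosio et al. [2019] found an exact constant in that problem, and Armegioiu et al. [2026] obtained exact asymptotics through martingales indexed by scale. Matrix-valued diffusions indexed by scale also appear in Morfe et al. [2025].

After an example in §2, we identify the limiting error in §3 and characterize consistency in §4. Rates are given in §5 and the Gaussian width in §6. We conclude in §7, and all proofs are in the appendix.

## 2 Motivating Example

Suppose the data are pure noise. Place independent $N(0,1)$ variables $\xi(x)$ on $\Lambda_m=\{1,\dots,m\}^d$, with $n=m^d$. Write $\langle u,v\rangle$ for the average of $uv$ over $\Lambda_m$ and $\|\cdot\|$ for the associated norm. Let
$$\mathcal W_s=\{f:\mathbb R^d\to\mathbb R:\ f+s|\cdot|^2\text{ is convex}\}.$$
Shrinking the grid into the unit cube turns the modulus $s$ into $\sigma=sn^{2/d}$. Fitting $v$ instead of $0$ lowers the squared residual by the *gain* $2\langle\xi,v\rangle-\|v\|^2$.

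If $|v|\le s/2$ on $\Lambda_m$, then
$$f(z)=\max_{x\in\Lambda_m}\{v(x)-s|z-x|^2\}\tag{1}$$
belongs to $\mathcal W_s$ and interpolates $v$. The choice $v=(s/2)\operatorname{sign}\xi$ has limiting gain $s\sqrt{2/\pi}-s^2/4$. For small $s$, this exceeds the linear penalty if $\lambda n^{2/d}<\sqrt{2/\pi}$.

We can also fit block averages. Fix a nonzero smooth bump $\varphi$ supported in $(0,1)^d$, with $\pm\varphi\in\mathcal W_1$. Tile space by cubes of large integer side $r$. On each cube place a translate of $\pm sr^2\varphi(\cdot/r)$, with the sign chosen to correlate with the noise. The sum belongs to $\mathcal W_s$, and its limiting gain is at least
$$c\,s\,r^{2-d/2}-Cs^2r^4.\tag{2}$$
Here and below, $c,C>0$ depend only on $d$ and on parameters declared fixed. Per unit of modulus, wide bumps gain most when $d\le3$ and narrow ones when $d\ge5$. When $d=4$ all widths gain equally, and they compete for the same modulus.

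## 3 The Limiting Error

We observe $y(x)=f_0(x/m)+\xi(x)$ for $x\in\Lambda_m$, and identify $f_0:[0,1]^d\to\mathbb R$ with its vector of grid values. The dimension is fixed and $m\to\infty$.

For $v\in\mathbb R^{\Lambda_m}$, let $s(v)$ be the least $s\ge0$ such that $v$ extends to a member of $\mathcal W_s$. The subgradient inequalities show that the feasible pairs $(v,s)$ form a polyhedral cone. Hence the minimum is attained and $s(\cdot)$ is sublinear. It is finite by (1). With $\sigma(v)=m^2s(v)$, the fitted values of Sun & Yu [2019] are
$$\hat f=\arg\min_v\ \|y-v\|^2+\lambda\,\sigma(v)^a,\qquad a\in\{1,2\},\quad\lambda=\lambda_n>0.\tag{3}$$
The penalty equals $\ell\,s(v)^a$, where $\ell=\ell_n=\lambda n^{2a/d}$.

The key quantity is the best gain available at a given modulus,
$$G_m(s)=\max_{s(v)\le s}\ \{2\langle\xi,v\rangle-\|v\|^2\}.$$

**Theorem 1.** *There is a continuous, concave, nondecreasing $G$ with $G(0)=0$ and $G(\infty)=1$ such that $\sup_{s\ge0}|G_m(s)-G(s)|\to0$ in probability. Let $s_\ell$ maximize $G(s)-\ell s^a$, and put*
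$$\mathcal E_a(\ell)=G(s_\ell)-a\ell s_\ell^a.$$
*If $f_0$ is continuous and $\lambda_n\to0$, then $\|\hat f-f_0\|^2-\mathcal E_a(\ell_n)\to0$ in probability.*

The limiting error therefore does not depend on $f_0$. For the linear penalty it is $\max_s\{G(s)-\ell s\}$, and it has three regimes.

**Theorem 2.**

- *If $d\le3$, then $\mathcal E_1(\ell)\asymp\ell^{-2d/(4-d)}$ as $\ell\to\infty$.*
- *If $d=4$, then $\mathcal E_1(\ell)=\exp\{-(3\pi^2/8+o(1))\ell^2\}$ as $\ell\to\infty$.*
- *If $d\ge5$, then $\kappa_d:=G'(0+)$ lies in $[\sqrt{2/\pi},\infty)$, and $\mathcal E_1(\ell)=0$ if and only if $\ell\ge\kappa_d$.*

## 4 Consistency

**Theorem 3.** *Let $f_0$ be continuous and not convex. Then $\|\hat f-f_0\|\to0$ in probability if and only if $\lambda_n\to0$ and the following condition holds.*

| Penalty | Dimension | Condition |
|---|---|---|
| $\lambda\sigma^2$ | any $d$ | $\lambda_nn^{4/d}\to\infty$ |
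| $\lambda\sigma$ | $d\le4$ | $\lambda_nn^{2/d}\to\infty$ |
| $\lambda\sigma$ | $d\ge5$ | $\liminf\lambda_nn^{2/d}\ge\kappa_d$ |

Sun & Yu [2019, §6.1] also learn the geometry. They require $f+x^\top Qx$ to be convex for some $Q\succeq0$ and penalize $\lambda\|Q\|_F^2$. This only rescales the overfitting curve.

**Theorem 4.** *For that estimator, if $f_0$ is continuous and $\lambda_n\to0$, then $\|\hat f-f_0\|^2-\mathcal E_2(d\lambda_nn^{4/d})\to0$ in probability.*

## 5 Rates Across the Threshold

**Theorem 5.** *Let $a=1$, and let $f_0\in C^2([0,1]^d)$ satisfy $-2BI\preceq D^2f_0\preceq2BI$.*

*(i) Let $d=4$ and $\lambda=\theta\sqrt{\log n/n}$ with $\theta>0$ fixed. Put $\theta_*=2/(\pi\sqrt3)$. Then*
$$\|\hat f-f_0\|^2=n^{-3\pi^2\theta^2/8+o_P(1)}\quad\text{if }\theta<\theta_*,$$
$$\|\hat f-f_0\|^2\le(B+o_P(1))\lambda\quad\text{if }\theta>\theta_*.$$

*(ii) Let $d\ge5$ and $\lambda=\ell n^{-2/d}$ with $\ell>0$ fixed. If $\ell<\kappa_d$, the squared error converges in probability to a positive constant. If $\ell>\kappa_d$, it is at most $(B+o_P(1))\lambda$.*

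In dimension four the exponent rises continuously from $0$ to $1/2$ as $\theta$ rises to $\theta_*$. Since $1/2$ is the minimax exponent for $C^2$ regression, $\theta_*$ separates polynomially suboptimal tuning from nearly optimal tuning.

## 6 Where Does the Constant Come From?

Let $\mathcal P_M$ consist of the functions in $\mathcal W_{1/2}$ that are $M$-periodic in each coordinate and average to zero on $\Lambda_M$. Their Hessians satisfy $D^2f\succeq-I$. In this section and Appendix D, noise and inner products live on $\Lambda_M$.

**Theorem 6.** *Let $d=4$ and $J\to\infty$, and let $M\ge J2^J$ be a multiple of $2^J$. Let $\Pi$ project $\mathbb R^{\Lambda_M}$ onto the Fourier modes $e^{\mathrm i\omega\cdot x}$ with $|\omega|\le2^{1-J}$. Then*
$$X=\sup_{f\in\mathcal P_M}\langle\xi-\Pi\xi,f\rangle,\qquad Y=\sup_{f\in\mathcal P_M,\ \|f\|_\infty\le4^J}\langle\xi,f\rangle$$
*both have variance $O(1)$ and mean $(1+o(1))w_J$, where*
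$$w_J=\frac1\pi\sqrt{\tfrac23J\log2}.$$
*Moreover, $\mathsf E\sup_{\mathcal P_M}\langle\xi,f\rangle\sim\pi^{-1}\sqrt{(2/3)\log M}$ as $M\to\infty$ along powers of two.*

On the unit torus with $n=M^4$ grid points, the last width becomes $\pi^{-1}\sqrt{\log n/(6n)}$.

The proof reveals the noise one scale at a time and builds two positive definite matrix fields. For the lower bound, the field is $I+D^2f$, where $f$ correlates with the noise. For the upper bound, it is a field $A$ with $-\operatorname{div}\operatorname{div}A$ equal to the noise, up to a negligible remainder. The mean trace of $A$ then bounds the width. In both constructions, affine invariance makes the effect of each scale depend only on the determinant. The two resulting scalar recursions give the same constant.

## 7 Conclusions

We have characterized when a penalty on the modulus prevents weakly convex least squares from overfitting, and found the critical tuning constant in dimension four. The results are asymptotic and concern grid design, Gaussian noise and in-sample error. We have no closed form for $\kappa_d$, and we do not claim that the $O(\lambda)$ bounds in Theorem 5 are sharp at each $f_0$.

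## A Preliminaries

We write "w.h.p." for "with probability tending to one". We use Gaussian concentration, the Gaussian Poincaré inequality, the Sudakov–Fernique comparison and Dudley's truncated entropy bound, together with three cited results.

**(T1)** [Bronshtein, 1976] Convex functions on a cube of side $r$ with $|g|+r|\nabla g|\le\beta$ have $\varepsilon$-entropy at most $C(\beta/\varepsilon)^{d/2}$ in the uniform norm.

**(T2)** [Kur et al., 2020, Theorem 4.1] For a lattice box $H\subseteq\Lambda_m$, the restrictions of convex functions with $\sum_Hg^2\le1$ have $\varepsilon$-entropy at most $C(\log m)^d\varepsilon^{-d/2}$ in the Euclidean norm of $\mathbb R^H$.

**(T3)** [Freedman, 1975] Suppose a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$. It reaches $u>0$ with probability at most $\exp\{-u^2/(2v+2bu)\}$.

Along a coordinate line, $f\in\mathcal P_M$ has $f'(t)+t$ nondecreasing, and $f'$ has mean zero. So $|f'|\le M$, and (T1) gives
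$$\sup_{\mathcal P_M}\|f\|_\infty\le CM^2,\qquad\log N(\varepsilon,\mathcal P_M,\|\cdot\|_\infty)\le CM^d\varepsilon^{-d/2}.\tag{4}$$

Let $\hat h$ denote the solution of (3) for $y=\xi$. Optimality under scaling gives
$$2\langle\xi-\hat h,\hat h\rangle=a\ell s(\hat h)^a.\tag{5}$$
For $a=1$, sublinearity also gives
$$2\langle\xi-\hat h,v\rangle\le\ell s(v)\quad\text{for all }v.\tag{6}$$
Together these imply, for $a=1$,
$$\|\hat h\|=\min\{b\ge0:\ 2\langle\xi,v\rangle\le\ell s(v)+2b\|v\|\text{ for all }v\}.\tag{7}$$
This is the noise barrier of Bellec [2018]. It is nonincreasing in $\ell$.

**Lemma 1.** *If $f_0$ is continuous and $\lambda\to0$, then $\|\hat f-f_0-\hat h\|\to0$ in probability. Under the assumptions of Theorem 5, $\|\hat f-f_0-\hat h\|^2\le B\lambda$.*

*Proof.* First let $f_0\in C^2$ with $B$ as in Theorem 5, so that $\sigma(\pm f_0)\le B$. The vectors $\hat h$ and $h_1=\hat f-f_0$ minimize, respectively,
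$$\Phi_0(h)=\|\xi-h\|^2+\lambda\sigma(h)^a,\qquad\Phi_1(h)=\|\xi-h\|^2+\lambda\sigma(f_0+h)^a.$$
Adding the two strong convexity inequalities gives
$$\|h_1-\hat h\|^2\le\max_{h\in\{\hat h,h_1\}}|\Phi_0(h)-\Phi_1(h)|.$$
Since $|\sigma(f_0+h)-\sigma(h)|\le B$, the right side is at most $B\lambda$ when $a=1$. When $a=2$, comparison with $h=0$ bounds each minimizer's own penalty by $\|\xi\|^2+\lambda B^2$. The right side is then at most $2B\sqrt\lambda\|\xi\|+3\lambda B^2$.

Finally, $y\mapsto\hat f$ is a proximal map and hence 1-Lipschitz. The continuous case follows by uniform approximation. ∎

**Lemma 2.** *Let $z\in\mathbb Z^d$, let $r\ge1$ be an integer, and put $H_t=z+[-t,t]^d$. If $f\in\mathcal W_s$ has root mean square $\alpha$ on $H_{5r}\cap\mathbb Z^d$, then $|f|+r|\nabla f|\le C(\alpha+sr^2)$ on $H_r$.*

*Proof.* Put $g=f+s|\cdot-z|^2$ and $\beta=\alpha+sr^2$. At a lattice point $x\in H_{4r}$, convexity bounds $g(x)$ by its lattice average on $x+[-r,r]^d$, which is at most $C\beta$. Hence $g\le C\beta$ on all of $H_{4r}$.

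Some lattice point $x_0\in H_r$ has $|g(x_0)|\le C\beta$. For $x\in H_{2r}$ we then have $g(x)\ge2g(x_0)-g(2x_0-x)\ge-C\beta$. A convex function bounded by $C\beta$ on $H_{2r}$ is $C\beta/r$-Lipschitz on $H_r$. ∎

## B Proof of Theorem 1, and of Theorem 2 for $d\le3$

**The limit $G$.** The function $G_m$ is concave and nondecreasing, with $0\le G_m\le\|\xi\|^2$. Tile $\Lambda_m$ by translates of $\Lambda_L$ and optimize separately on each. Each of the $o(n)$ leftover sites gains at most $\xi(x)^2/n$. Thus $\limsup_m\mathsf EG_m(s)\le\mathsf EG_L(s)$ for every $L$, so $G(s)=\lim\mathsf EG_m(s)$ exists.

The gradient of $G_m(s)$ in $\xi$ is $2v/n$, where the maximizer $v$ satisfies $\|v\|\le\|\xi\|$. The Poincaré inequality gives $\operatorname{Var}G_m(s)\le4/n$. Applying (1) to $\xi$ clipped at $\pm s/2$ shows that $G(\infty)=1$.

Next, tile $\mathbb Z^d$ by cubes $H$ of the form $H_r$. Let $Z_H$ be the supremum of $|\operatorname{avg}_H\xi g|$ over convex $g$ with $|g|+r|\nabla g|\le1$ on $H$. By (T1), Dudley's bound and concentration, $\mathsf EZ_H^2\to0$ as $r\to\infty$, and $\mathsf EZ_H^2\le Cr^{-d}$ if $d\le3$.

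On each interior cube, write $f\in\mathcal W_s$ as $g-s|\cdot-z|^2$. Lemma 2 gives
$$\operatorname{avg}_H\xi f\le C(\alpha_H+sr^2)Z_H.$$
By bounded overlap, the average of $\alpha_H^2$ is at most $C\|f\|^2$. The other cubes contain $o(n)$ sites. Young's inequality now yields
$$G(s)\le C(\mathsf EZ_H^2+sr^2\,\mathsf EZ_H).\tag{8}$$
Hence $G(0)=G(0+)=0$. Monotonicity, continuity of $G$ on $[0,\infty]$ and $\|\xi\|^2\to1$ give $e_m:=\sup|G_m-G|\to0$ in probability.

**The error.** The number $\hat s=s(\hat h)$ maximizes $G_m(s)-\ell s^a$, and (5) gives $\|\hat h\|^2=G_m(\hat s)-a\ell\hat s^a$. For $a=1$ this is within $e_m$ of $\mathcal E_1(\ell)$.

For $a=2$, strong concavity gives $\ell(\hat s-s_\ell)^2\le2e_m$, while $\ell s_\ell^2\le1$. So $\|\hat h\|^2$ is within $C(e_m+\sqrt{e_m})$ of $\mathcal E_2(\ell)$. Both estimates are uniform in $\ell$, and Lemma 1 completes the proof of Theorem 1.

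**Dimensions $d\le3$.** For small $s$, take $r$ to be the integer part of a small fixed multiple of $s^{-2/(d+4)}$. Then (2) and (8) give $G(s)\asymp s^{2d/(d+4)}$. Maximizing $G(s)-\ell s$ gives the first claim of Theorem 2. ∎

## C The Boundary, and Dimensions $d\ge5$

Put $\epsilon=(\log m)^{-d-6}$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $[\epsilon m,(1-\epsilon)m]^d$ and equal to one on $[2\epsilon m,(1-2\epsilon)m]^d$, with $|D^j\chi|\le C(\epsilon m)^{-j}$ for $j=1,2$.

**Lemma 3.** *Let $d\ge4$ and $\tau=(\log m)^Cm^{-2}$, with $C$ large enough. W.h.p., uniformly over $s\ge0$ and $f\in\mathcal W_s$,*
$$\chi f\in\mathcal W_{s'}\ \text{ with }\ s'=(1+o(1))s+\tau\|f\|,\qquad\langle\xi,(1-\chi)f\rangle\le o(1)s+\tau\|f\|.$$

*Proof.* Apply Lemma 2 near the support of $\chi$ with $r=\lfloor\epsilon^2m\rfloor$, so that $\alpha\le C\epsilon^{-d}\|f\|$. In the sense of distributions,
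$$D^2(\chi f)\succeq-\Big(2s+\frac{C(\alpha+sr^2)}{r\epsilon m}\Big)I\succeq-\big(2s+C\epsilon s+C\epsilon^{-d-3}m^{-2}\|f\|\big)I.$$

The sites where $\chi\ne1$ lie in $2d$ disjoint boxes $H$, each with $O(\epsilon n)$ sites. Let $U_H$ be the supremum of $|\sum_H(1-\chi)\xi g|$ over the class in (T2). Dudley's bound, truncated at $m^{-2}$, gives $\mathsf EU_H\le C(\log m)^{d/2+1}\sqrt n\,m^{-2}$. So w.h.p. $U_H\le(\log m)^{d/2+2}\sqrt n\,m^{-2}$ for all these boxes.

Apply this to the convex functions $f+s|\cdot|^2$ and $s|\cdot|^2$. We obtain
$$\langle\xi,(1-\chi)f\rangle\le C(\log m)^{d/2+2}(m^{-2}\|f\|+s\sqrt\epsilon).\qquad∎$$

Now let $d\ge5$. If $\eta\in\mathbb R^{\Lambda_m}$ is a centered, 1-Lipschitz function of $\xi$, then $\langle\eta,f\rangle$ is sub-Gaussian with variance proxy $\|f\|^2/n$. Dudley's bound and (4) give, for $t\ge1$,
$$\mathsf E\sup_{\mathcal P_m}\langle\eta,f\rangle\le C(t\,\mathsf E\|\eta\|+t^{1-d/4}).\tag{9}$$
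In particular, $W_m=\sup_{\mathcal P_m}\langle\xi,f\rangle$ has bounded mean. Its variance is $O(m^{4-d})$. Put $\kappa'=4\limsup\mathsf EW_m$.

The periodization of $\chi f$ is a member of $2s'\mathcal P_m$ plus a constant of size at most $\|f\|$. Since $|\langle\xi,1\rangle|\le\tau$ w.h.p., Lemma 3 gives, w.h.p. for all $v$,
$$2\langle\xi,v\rangle\le(\kappa'+o(1))s(v)+C\tau\|v\|.$$
By (7), for $a=1$,
$$\|\hat h\|\le C\tau\quad\text{w.h.p., for every fixed }\ell>\kappa'.\tag{10}$$
Concavity of $G$ shows that $\mathcal E_1(\ell)=0$ exactly when $\ell\ge\kappa_d$. Hence $\kappa_d\le\kappa'<\infty$. The example in §2 gives $\kappa_d\ge\sqrt{2/\pi}$, which proves the third claim of Theorem 2.

We also need $\kappa'\le\kappa_d$. Fix $L$ and view $\Lambda_m$ as a torus. On every translate $H$ of $\Lambda_L$, let $h_H$ be the pure-noise fit with $a=1$ and $\ell=\kappa_d$. Let $\eta(x)$ be the average of $h_H(x)$ over the translates containing $x$. Averaging (6) gives
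$$\langle\xi-\eta,f\rangle\le\kappa_d/4\qquad(f\in\mathcal P_m).$$

Taking $v=\pm1$ in (6) shows that $h_H$ and $\xi$ have the same average on $H$. By translation invariance, $\eta$ is therefore centered. By Jensen's inequality, $\eta$ is 1-Lipschitz in $\xi$, and $\mathsf E\|\eta\|^2\le\mathsf E\operatorname{avg}_Hh_H^2$. As $L\to\infty$, the last quantity tends to $\mathcal E_1(\kappa_d)=0$, by Appendix B and the domination $\operatorname{avg}_Hh_H^2\le\operatorname{avg}_H\xi^2$.

Apply (9) and let $m$, $L$ and $t$ tend to infinity, in that order. This proves $\kappa'=\kappa_d$. ∎

## D Proof of Theorem 6

In this appendix $d=4$, and hats denote Fourier transforms, $\widehat u(\omega)=\int u(z)e^{-\mathrm i\omega\cdot z}dz$. The variance claims follow from (4) and the Poincaré inequality.

### D.1 Splitting the noise into scales

Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $[0,1]$ and to $\pi/2$ on $[2,\infty)$. Define real radial Schwartz functions by
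$$\widehat\rho(\omega)=\cos\vartheta(|\omega|),\qquad\widehat\psi(\omega)=\widehat\rho(\omega)\sin\vartheta(2|\omega|).$$
Then $\widehat\psi$ is supported in $\{1/2\le|\omega|\le2\}$, and $\widehat\psi(\omega)^2=\widehat\rho(\omega)^2-\widehat\rho(2\omega)^2$. For $S\succ0$,
$$\frac1{(2\pi)^4}\int\frac{\widehat\psi(\omega)^2}{(\omega^\top S\omega)^2}\,d\omega=\frac\gamma{\sqrt{\det S}},\qquad\gamma=\frac{\log2}{8\pi^2}.\tag{11}$$
Indeed, the radial integral is $\log2$. The angular integral is four times the volume of $\{x^\top Sx\le1\}$, namely $2\pi^2/\sqrt{\det S}$. Note that $w_J=4\sqrt{\gamma J/3}$.

**Lemma 4.** *Let $\nu$ be $\psi\,dz$ or $\delta_0-\rho\,dz$, and let $(\eta_k)_{k\in\Lambda_N}$ be independent and symmetric. Then*
$$\mathsf E\sup_{f\in\mathcal P_N}|\operatorname{avg}_k\eta_k(\nu*f)(k)|\le C(\operatorname{avg}_k\mathsf E\eta_k^4)^{1/4}.$$

*Proof.* The second difference $f(k+z)+f(k-z)-2f(k)$ is at least $-|z|^2$. Its average over $k$ is bounded, because $z\mapsto\operatorname{avg}_kf(k+z)$ belongs to $\mathcal P_1$. So its average absolute value is at most $C+2|z|^2$. Since $\nu$ is even and has mass zero, $\operatorname{avg}|\nu*f|\le C$.

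Thus if $h$ is a difference of two members of $\mathcal P_N$ and $\|h\|_\infty\le\varepsilon$, then $\operatorname{avg}(\nu*h)^4\le C\varepsilon^3$. Condition on $(|\eta_k|)$ and put $\beta^4=\operatorname{avg}\eta_k^4$. By Hoeffding's and Hölder's inequalities, the increment associated with $h$ is sub-Gaussian with scale $CN^{-2}\beta\varepsilon^{3/4}$.

Chain along uniform $2^j$-nets of $\mathcal P_N$, from $2^j\asymp N^2$ down to $j=0$. By (4), level $j$ contributes at most $C\beta2^{-j/4}$. The remainder at $j=0$ is at most $C\beta$. Sum these bounds and take expectations. ∎

For $0\le i<J$, put $r_i=2^{J-1-i}$, $N_i=M/r_i\ge J$ and $f_i(z)=r_i^{-2}f(r_iz)$. If $f\in\mathcal P_M$, then $f_i\in\mathcal P_{N_i}$ up to a constant. Take independent standard Gaussians $\zeta_{ik}$, $k\in\Lambda_{N_i}$, extended periodically to $k\in\mathbb Z^4$. Define
$$Z(f)=\sum_{i<J}\operatorname{avg}_k\zeta_{ik}(\psi*f_i)(k).$$

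Let $f$ be continuous and $M$-periodic, with Fourier coefficients $c_\omega$. Frequencies with $|\omega|\le2$ do not alias on $\mathbb Z^4$. So the variances of $\langle\xi-\Pi\xi,\rho*f\rangle$, $Z(f)$ and $\langle\xi,\rho*f\rangle$ have the form $M^{-4}\sum\mu(\omega)|c_\omega|^2$, with respective multipliers
$$\widehat\rho(\omega)^2\mathbf 1_{|\omega|>2^{1-J}}\ \le\ \widehat\rho(\omega)^2-\widehat\rho(2^J\omega)^2\ \le\ \widehat\rho(\omega)^2.$$
Sudakov–Fernique and Lemma 4 give
$$\mathsf EX\le\mathsf E\sup_{\mathcal P_M}Z+C,\qquad\mathsf EY\ge\mathsf E\sup_{f\in\mathcal P_M,\ \|f\|_\infty\le4^J}Z(f)-C.\tag{12}$$
Also $\mathsf E\|\Pi\xi\|^2\le C16^{-J}$, so $\mathsf EY\le\mathsf EX+C$. It remains to bound the first expected supremum in (12) from above and the second from below.

### D.2 Two matrix fields

Fix $\delta\in(0,1)$. We use two choices of an initial matrix $S_0$ and a symmetric matrix kernel $K_t(S;z)$, where $t\in[0,1]$ and $S\succ0$.

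*Upper construction.* Take $S_0=\sqrt{1/3+\delta}\,I$ and
$$\widehat K_t(S;\omega)=\frac{\widehat\psi(\omega)}{3\sqrt\gamma\,\omega^\top S\omega}\left(\frac{4S\omega\omega^\top S}{\omega^\top S\omega}-S\right).$$
Then $\operatorname{div}\operatorname{div}K_t=-\psi/\sqrt\gamma$ for every $S$.

*Lower construction.* Take $S_0=I$ and $K_t=D^2\phi_t$, where
$$\widehat\phi_t(S;\omega)=\frac{b(t)\widehat\psi(\omega)}{\sqrt\gamma\,(\det S)^{1/4}(\omega^\top S^{-1}\omega)^2},\qquad b(t)=\frac4{\sqrt{3(1+\delta-t)}}.$$
By (11), $\int\psi\phi_t=\sqrt\gamma\,b(t)(\det S)^{1/4}$.

Write $K^\circ=S^{-1/2}K_tS^{-1/2}$ and use the Frobenius norm. The matrix $\widehat K^\circ(\omega)$ is a multiple of $4uu^\top-I$ in the upper case and of $uu^\top$ in the lower case, for a unit vector $u$. Plancherel's identity and (11) give
$$\left(\int(\operatorname{tr}K^\circ)^2,\ \int|K^\circ|^2\right)=\begin{cases}\big(0,\ \tfrac43(\det S)^{-1/2}\big)&\text{(upper)},\\[2pt] \big(b(t)^2,\ b(t)^2\big)&\text{(lower)}.\end{cases}\tag{13}$$

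Put $R=\exp\{(\log J)^{3/4}\}$, and let $\mathcal G_R$ be the convex set of symmetric matrices with eigenvalues in $[1/R,R]$. Define $M$-periodic fields recursively. Given $S_i$, call $(i,k)$ *active* if $S_i(r_ik)\in\mathcal G_R$. Set
$$\bar\zeta_{ik}=\zeta_{ik}\mathbf 1_{|\zeta_{ik}|\le R},\qquad\tilde\zeta_{ik}=\bar\zeta_{ik}\mathbf 1_{(i,k)\text{ active}},$$
$$S_{i+1}(x)=S_i(x)+J^{-1/2}\sum_{k\in\mathbb Z^4}\tilde\zeta_{ik}K_{i/J}\big(S_i(r_ik);x/r_i-k\big),\tag{14}$$
where inactive terms are omitted.

Write $\mathsf E_i$ for expectation given the levels before $i$. Write $\tilde O(u)$ for a deterministic bound $J^{o(1)}u$, uniform in $i$, $x$ and $M$.

**Lemma 5.** *In both constructions, the following hold for large $J$.*

*(a) $S_i(x)\in\mathcal G_{2R}$ for all $i$, all $x$ and every realization of the noise.*

*(b) If $S=S_i(x)\in\mathcal G_{R/2}$, then $\Delta=S^{-1/2}(S_{i+1}(x)-S)S^{-1/2}$ satisfies $\mathsf E_i\Delta=0$ and $|\Delta|=\tilde O(J^{-1/2})$. The pair $(\mathsf E_i(\operatorname{tr}\Delta)^2,\mathsf E_i|\Delta|^2)$ equals $J^{-1}$ times (13) at $t=i/J$, up to $\tilde O(J^{-3/2})$.*

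*(c) Uniformly in $x$, the probability that $S_i(x)\notin\mathcal G_{R/2}$ for some $i\le J$ is $O(J^{-8})$.*

*Proof.* The Fourier transforms are smooth and supported in a fixed annulus. For $S\in\mathcal G_R$, each of their derivatives is bounded by a power of $R=J^{o(1)}$. So $\phi_t$, $K_t$, $\nabla_zK_t$ and $\nabla_SK_t$ are $\tilde O((1+|z|)^{-p})$ for every fixed $p$. The increment in (14) is therefore $\tilde O(J^{-1/2})$, and its gradient is $\tilde O(J^{-1/2}/r_i)$. Summing the geometric series of gradients gives
$$|S_i(r_ik)-S_i(x)|\le\tilde O(J^{-1/2})\,|z-k|,\qquad z=x/r_i.\tag{15}$$

(a) Suppose $\operatorname{dist}(S_i(x),\mathcal G_R)\ge J^{-1/4}$. By (15), every $k$ with $|z-k|\le J^{1/5}$ is inactive. The increment at $x$ is then $O(J^{-2})$. Hence the distance never exceeds $J^{-1/4}+\tilde O(J^{-1/2})+O(J^{-1})$, which is less than $1/(2R)$.

(b) The mean vanishes by symmetry. By (15), every $k$ with $|z-k|\le J^{1/5}$ is now active. Replacing $S_i(r_ik)$ by $S$ and restoring the inactive terms gives
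$$\Delta=J^{-1/2}\sum_k\bar\zeta_{ik}K^\circ(z-k)+\tilde O(J^{-1}).$$
We have $\mathsf E\bar\zeta_{ik}^2=1-O(J^{-2})$. Distinct indices carrying the same Gaussian are at least $J$ apart, so their cross terms total $O(J^{-2})$. Finally, if a Schwartz function $u$ has spectrum in $\{|\omega|\le2\}$, Poisson summation gives $\sum_ku(z-k)^2=\int u^2$. Apply this to the trace and the entries of $K^\circ$.

(c) We use the expansion
$$\det(I+\Delta)^p=1+p\operatorname{tr}\Delta+\tfrac{p^2}2(\operatorname{tr}\Delta)^2-\tfrac p2|\Delta|^2+O(|\Delta|^3).\tag{16}$$
Stop when $S_i(x)$ first leaves $\mathcal G_{R/2}$. In the upper construction, also stop when $U_i=\sqrt{\det S_i(x)}$ first falls below $\delta/2$.

In the upper construction, before stopping, (b) and (16) show that the increment of $U_i$ has conditional mean $-1/(3J)+\tilde O(J^{-3/2})$. Its conditional variance is $\tilde O(J^{-3/2})$ and its size is $\tilde O(J^{-1/2})$. Since $U_0=1/3+\delta$, falling below $\delta/2$ requires a martingale deviation of at least $\delta/4$. By (T3), this has probability at most $\exp(-J^{1/2-o(1)})$.

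In both constructions, $\mathsf E_i|\Delta|^2\le C/J$ before stopping. The increments of $\log\operatorname{tr}(S_i(x)^{\pm1})$ are
$$\pm\frac{\operatorname{tr}(S^{\pm1}\Delta)}{\operatorname{tr}S^{\pm1}}+O(|\Delta|^2),$$
and the first term is at most $|\Delta|$ in size. Both stopped processes therefore have bounded total drift and bounded total conditional variance. Leaving $\mathcal G_{R/2}$ forces one of them above $\log(R/2)$. By (T3), this has probability at most $2\exp\{-c(\log J)^{3/2}\}$. ∎

### D.3 The upper bound

Use the upper construction, and let $\tilde Z$ be $Z$ with $\tilde\zeta$ in place of $\zeta$. Given the earlier levels, the variables $\zeta_{ik}-\tilde\zeta_{ik}$, $k\in\Lambda_{N_i}$, are independent and symmetric. Their unconditional fourth moments are $O(J^{-8})$ by Lemma 5(c). Applying Lemma 4 conditionally at each level, and then Jensen's inequality, gives $\mathsf E\sup_{\mathcal P_M}|Z-\tilde Z|=O(J^{-1})$.

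By (14),
$$-\sqrt{\gamma J}\operatorname{div}\operatorname{div}S_J(x)=\sum_{i,k}r_i^{-2}\tilde\zeta_{ik}\psi(x/r_i-k).$$
The field $S_J$ is smooth and positive definite, and $I+D^2f$ is a positive semidefinite matrix measure for $f\in\mathcal P_M$. Integrating by parts over one period gives
$$\tilde Z(f)=-\frac{\sqrt{\gamma J}}{M^4}\int\operatorname{tr}(S_JD^2f)\le\frac{\sqrt{\gamma J}}{M^4}\int\operatorname{tr}S_J=4\sqrt{(1/3+\delta)\gamma J}.$$
The last equality uses $\int K_t=0$. Since $\delta$ is arbitrary, $\mathsf E\sup_{\mathcal P_M}Z\le(1+o(1))w_J$.

### D.4 The lower bound

Use the lower construction and set
$$f(x)=J^{-1/2}\sum_{i,k}r_i^2\tilde\zeta_{ik}\phi_{i/J}\big(S_i(r_ik);x/r_i-k\big).$$
Then $I+D^2f=S_J\succ0$ and $\|f\|_\infty=\tilde O(J^{-1/2})4^J\le4^J$. The spectrum of $f$ lies in $\{0<|\omega|\le2\}$, so its lattice average vanishes. Thus $f$ is admissible in (12).

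In $\mathsf EZ(f)$, terms pairing different levels vanish, because the later coefficient is conditionally centered. Within a level, only indices congruent modulo $N_i$ contribute, and the off-diagonal ones are negligible by decay. Lemma 5(a,c) and the formula for $\int\psi\phi_t$ give
$$\mathsf EZ(f)=\sqrt{\gamma/J}\sum_{i<J}b(i/J)\operatorname{avg}_kD_i(r_ik)+o(1),\qquad D_i(x)=\mathsf E(\det S_i(x))^{1/4}.$$
By Lemma 5 and (16) with $p=1/4$,
$$D_{i+1}=\Big(1-\frac{3b(i/J)^2}{32J}\Big)D_i+\tilde O(J^{-3/2}),\qquad D_0=1.$$
Since $3b(t)^2/32=1/(2(1+\delta-t))$, we have, uniformly in $i$ and $x$,
$$D_i(x)=\sqrt{\frac{1+\delta-i/J}{1+\delta}}+o(1).$$
Hence $\mathsf EZ(f)=(1+o(1))w_J/\sqrt{1+\delta}$. Letting $\delta\downarrow0$ proves the claims about $X$ and $Y$.

For $M=2^j$, take $J=j-\lceil\log_2j\rceil$ and add to $Z$ independent levels of lengths $2^J,\dots,M/2$. The variance multiplier becomes $\widehat\rho^{\,2}$ at every nonzero frequency. The zero frequency contributes $O(M^{-2})$, since $|c_0|\le C$ by the proof of Lemma 4. Each of the $O(\log j)$ added levels contributes $O(1)$ by that lemma. So the full width is at most $(1+o(1))w_J$, and it is at least $\mathsf EY$. ∎

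## E The Remaining Proofs

**Lemma 6.** *Let $d=4$, $a=1$ and $c_*=3\pi^2/8$. If $\ell\to\infty$ and $\limsup c_*\ell^2/\log n<1$, then $\log\|\hat h\|^2=-(c_*+o_P(1))\ell^2$.*

*Proof.* Fix $t$ close to one and put $J=\lfloor tc_*\ell^2/\log16\rfloor$. Then $4w_J=(\sqrt t+o(1))\ell$, and $2^J\le m^{1-c}$ for some $c>0$. Let $M$ be the least multiple of $2^J$ with $M\ge m$, and extend $\xi$ to $\Lambda_M$ by independent Gaussians. Theorem 6 applies, and $M/m\to1$.

Suppose $t<1$ and $f\in\mathcal W_s$. The $M$-periodization of $\chi f$ belongs to $2s'\mathcal P_M$ up to a constant, and $\xi-\Pi\xi$ is orthogonal to constants. So, with inner products again on $\Lambda_m$,
$$\langle\xi,\chi f\rangle\le(M/m)^4\big(2s'X+\|\Pi\xi\|_{\Lambda_M}\|f\|\big).$$
W.h.p. $X\le(1+o(1))w_J$ and $\|\Pi\xi\|_{\Lambda_M}\le J4^{-J}$. Also $w_J\tau=o(4^{-J})$. Lemma 3 therefore gives, w.h.p. for all $v$,
$$2\langle\xi,v\rangle\le\ell s(v)+CJ4^{-J}\|v\|.$$
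By (7), $\|\hat h\|\le CJ4^{-J}$.

Suppose $t>1$, and let $f$ attain $Y$. The sites in $\Lambda_M\setminus\Lambda_m$ form a fraction $p=O(m^{-c})$ of $\Lambda_M$. By (4) and Dudley's bound, the supremum over $\mathcal P_M$ of their absolute contribution has mean at most $C\sqrt p\log m=o(1)$. Thus, on $\Lambda_m$, w.h.p.
$$2\langle\xi,f\rangle-\ell s(f)\ge(2+o(1))w_J-\ell/2\ge2.$$
Since $\|f\|\le4^J$, (7) gives $\|\hat h\|\ge4^{-J}$. Let $t\to1$ from each side. ∎

**Proof of Theorem 2 for $d=4$.** For each fixed $\ell$, Appendix B gives $\|\hat h\|^2\to\mathcal E_1(\ell)$ in probability. Given any sequence $\ell_j\to\infty$, apply Lemma 6 along sufficiently fast growing $m_j$. This gives $\ell_j^{-2}\log\mathcal E_1(\ell_j)\to-c_*$. ∎

**Proof of Theorem 3.** Suppose $\hat f$ is consistent and $\lambda$ is bounded away from zero along a subsequence. Optimality under scaling gives
$$a\lambda\sigma(\hat f)^a=2\langle y-\hat f,\hat f\rangle=2\langle\xi,f_0\rangle+o_P(1)=o_P(1).$$
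So $\sigma(\hat f)\to0$ in probability along that subsequence.

Since $f_0$ is continuous and not convex, it violates midpoint convexity by a fixed margin on a positive fraction of the grid pairs whose midpoint is on the grid. The violation by $\hat f$ is at most $C\sigma(\hat f)$. Averaging over these pairs bounds the margin by $C(\sigma(\hat f)+\|\hat f-f_0\|)$, a contradiction. Hence $\lambda\to0$ is necessary.

Given $\lambda\to0$, Theorem 1 shows that consistency is equivalent to $\mathcal E_a(\ell_n)\to0$. The function $\mathcal E_1$ is continuous and nonincreasing, so Theorem 2 settles $a=1$.

For $a=2$, put $V(\ell)=\max_s\{G(s)-\ell s^2\}$. It is nonincreasing and tends to zero, and it is positive because $G'(0+)>0$. Passing to the limit in $G_m(\hat s)\le2\|\xi\|\|\hat h\|$ gives $V^2/4\le\mathcal E_2$, and $\mathcal E_2\le V$ by definition. So $\mathcal E_2(\ell_n)\to0$ exactly when $\ell_n\to\infty$. ∎

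**Proof of Theorem 4.** In lattice units, let $\tilde s(v)$ be the least value of $\|Q\|_F/\sqrt d$ over feasible $Q$. It is sublinear, $\tilde s\le s$, and the penalty equals $d\lambda n^{4/d}\tilde s(v)^2$. The proofs of Lemma 1 and Theorem 1 carry over once the corresponding gain $\tilde G_m$ is shown to converge pointwise to $G$ in probability. Clearly $\tilde G_m\ge G_m$.

For fixed $Q\succeq0$, let $G_m[Q]$ be the best gain subject to convexity of $f+x^\top Qx$. It is concave and nondecreasing in $Q$, with variance at most $4/n$. Its mean is invariant under conjugation of $Q$ by signed permutation matrices. Averaging these conjugates gives
$$\mathsf EG_m[Q]\le\mathsf EG_m(\operatorname{tr}Q/d),\qquad\operatorname{tr}Q/d\le\|Q\|_F/\sqrt d.$$
Take a finite $\varepsilon$-net $(Q_j)$ of $\{Q\succeq0:\|Q\|_F\le s\sqrt d\}$. Every $Q$ in this set is dominated by some $Q_j+\varepsilon I$. Hence $\tilde G_m(s)\le G(s+\varepsilon)+o_P(1)$, and we let $\varepsilon\downarrow0$. ∎

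**Proof of Theorem 5.** By Lemma 1, $\|\hat f-f_0\|$ and $\|\hat h\|$ differ by at most $\sqrt{B\lambda}$.

In (i), $\ell=\theta\sqrt{\log n}$ and $c_*\theta_*^2=1/2$. Lemma 6 gives $\|\hat h\|^2=n^{-c_*\theta^2+o_P(1)}$ whenever $c_*\theta^2<1$. This dominates $\lambda$ if $\theta<\theta_*$. If $\theta>\theta_*$, the same formula and monotonicity in $\ell$ give $\|\hat h\|^2=o_P(\lambda)$.

In (ii), the case $\ell<\kappa_d$ follows from Theorems 1 and 2. If $\ell>\kappa_d$, then (10) and $\kappa'=\kappa_d$ give $\|\hat h\|^2\le C\tau^2=o(\lambda)$ w.h.p. ∎
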